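\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\EL}{\mathcal{EL}}
\newcommand{\ALC}{\mathcal{ALC}}
\newcommand{\lo}{\operatorname{lo}}
\newcommand{\hi}{\operatorname{hi}}
\newcommand{\MIN}{\mathrm{MIN}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bo}{\mathbf{o}}

\title{A dichotomy for minimization of interpretations\\
in fuzzy description logics over finite BL-chains}
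\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the complexity of minimizing a finite fuzzy interpretation, while preserving its concept assertions, depends on the connectives of the logic. We consider the fuzzy description logics over a finite BL-chain that have truth constants, minimum, maximum, the t-norm, existential restrictions over role names, optionally nominals, and an \emph{arbitrary} finite set of further connectives. Inverse roles are not part of the classification. For every such logic and every nonzero idempotent threshold $\gamma$, minimization up to degree $\gamma$ is either solvable in polynomial time or NP-complete. The two cases are separated by an explicit condition on a signed graph that is read off the truth tables. With the \L ukasiewicz t-norm, every set of connectives is tractable. With any other t-norm of the class, exact minimization is NP-complete when no connective is added. For fuzzy $\ALC$ under the Zadeh semantics, exact minimization is polynomial with at most three truth values and NP-complete with any larger finite number. Over $[0,1]$ it is NP-hard and, when the number of concept names is unbounded, NP-hard to approximate within any constant factor.
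\end{abstract}

\section{Introduction}

Replacing a finite structure by a smallest one with the same observable behavior is a recurring task in automata theory, verification and knowledge representation. For two-valued Kripke models it can be done in polynomial time, both for bisimilarity~\cite{PT87} and for simulation equivalence~\cite{BG03}. In logical terms, tractability does not depend on whether negation is available.

Fuzzy description logics (FDLs) offer a much wider choice of connectives. Besides a t-norm, a logic may have various negations, implications, hedges and aggregation operators~\cite{Straccia01,BS13}. Each choice gives its own notion of equivalence, and hence its own minimization problem.

Nguyen~\cite{Nguyen25} gave a near-linear algorithm that minimizes a finite interpretation under the G\"odel semantics while preserving concept assertions up to a degree~$\gamma$. He later treated exact minimization over a class of residuated lattices that includes the \L ukasiewicz and product structures~\cite{Nguyen26}. Both works, like the earlier ones~\cite{NN19,Nguyen24}, concern languages with implication, at least with a truth constant as one argument. They do not cover fuzzy $\EL$ or fuzzy $\ALC$ under the Zadeh semantics~\cite{Straccia01}. We ask which connectives make minimization tractable. The following example shows why the answer differs from the two-valued one.

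\subsection{Motivating example}

Use the truth values $0,\frac12,1$ and the minimum t-norm. The domain consists of two named elements $x_{12},x_{23}$ and six leaves $y_{p,b}$, where $p\in\{1,2,3\}$ and $b\in\{1,2\}$. The nonzero degrees are as follows:
\begin{itemize}
\item $r(x_{ij},y_{p,b})=1$ for $p\in\{i,j\}$;
\item $P_p(y_{p,b})=\frac12$, \ $Q_b(y_{p,b})=1$, \ $Q_{3-b}(y_{p,b})=\frac12$.
\end{itemize}
With the G\"odel implication no leaf can be deleted, because $y_{p,b}$ is the only element at which $Q_b\sqcap(\frac12\to P_p)$ has value~$1$.

Now allow only $\sqcap$ and $\exists$. Whether a concept has value at least $\frac12$ depends only on which atomic degrees are at least $\frac12$. At this threshold a leaf shows its index $p$, but not its color~$b$. At the threshold $1$ it shows $b$, but not~$p$. It therefore suffices to keep $y_{1,1}$, $y_{2,2}$ and $y_{3,1}$: each named element still has successors with both of its indices and with both colors. After adding a named element $x_{13}$, no choice of three leaves works, since a triangle is not 2-colorable.

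Thus, when two thresholds induce unrelated partitions of the domain, minimization has to align these partitions. The G\"odel implication makes them nested, which is what the algorithm of~\cite{Nguyen25} exploits. We will see that nestedness is nevertheless not sufficient for tractability.

\subsection{Our contributions}

Fix a finite BL-chain with t-norm $\otimes$, a finite set $F$ of operations on it, and a nonzero idempotent~$\gamma$. Consider the FDL with truth constants, $\min$, $\max$, $\otimes$, the connectives in $F$, existential restrictions over role names and, optionally, nominals. We define a signed graph that records which thresholds can be tested through which others. We then identify two patterns in this graph, called $\gamma$-\emph{obstructions} (Definition~\ref{def:obs}). Our main result, Theorem~\ref{thm:main}, is the following dichotomy.
\begin{itemize}
\item If there is no $\gamma$-obstruction, a smallest interpretation preserving concept assertions up to degree $\gamma$ can be computed in polynomial time. One algorithm serves all these logics.
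\item If there is a $\gamma$-obstruction, the problem is NP-complete, even for a fixed signature.
\end{itemize}
Section~\ref{sec:dichotomy} evaluates the criterion for the usual connectives. For example, exact minimization under the Zadeh semantics becomes hard at four truth values, but only at six if the Baaz projection is added. The NP-hardness results for Zadeh $\ALC$ and for fuzzy $\EL$ with the minimum t-norm carry over to $[0,1]$.

\subsection{Structure of the work}

Section~\ref{sec:prel} fixes the logics and the problem. Section~\ref{sec:preorders} introduces the signed graph and the associated preorders on individuals. Section~\ref{sec:alg} gives the minimization algorithm, and Section~\ref{sec:hard} the two reductions. Section~\ref{sec:dichotomy} states the dichotomy and its consequences. Related work is discussed in Section~\ref{sec:related}, and Section~\ref{sec:conc} concludes.

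\section{Preliminaries}\label{sec:prel}

\subsection{Finite BL-chains}

The set of truth values is $L=\{0,1,\ldots,m\}$, where $m\ge1$ stands for full truth. Some values, including $0$ and $m$, are designated as \emph{idempotents}. If $u,v\in[i,j]$ for consecutive idempotents $i<j$, then $u\otimes v=\max(i,u+v-j)$. Otherwise $u\otimes v=\min(u,v)$. These are the finite \emph{BL-chains}. Their t-norms are also called smooth, and are the finite counterparts of continuous t-norms~\cite{MT05}. The G\"odel t-norm arises when all values are idempotent, and the \L ukasiewicz t-norm when only $0$ and $m$ are. The \emph{residuum} is $(v\Rightarrow u)=\max\{w\mid v\otimes w\le u\}$.

A \emph{level} is a nonzero truth value. For a level $c$, let $\lo(c)$ be the greatest idempotent smaller than $c$, and $\hi(c)$ the least idempotent not smaller than~$c$. The \emph{block} of $c$ is $\{\lo(c)+1,\ldots,\hi(c)\}$. We write $c\ll d$ if $\hi(c)<d$, that is, if $c$ lies in an earlier block than~$d$. For the G\"odel t-norm, blocks are singletons and $\ll$ is~$<$.

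For $v\ge c$, put $c\oslash v=c+\max(0,\hi(c)-v)$. Then $c\le c\oslash v\le\hi(c)$, and $c\oslash v=c$ iff $v\ge\hi(c)$. The definition of $\otimes$ gives
\begin{equation}\label{eq:res}
v\otimes u\ge c\quad\text{iff}\quad v\ge c\ \text{ and }\ u\ge c\oslash v.
\end{equation}
For levels $c\le d$ in the same block, put $\delta(c,d)=\hi(c)-(d-c)$. The value $v=\delta(c,d)$ satisfies $c\le v\le\hi(c)$ and $c\oslash v=d$. Moreover, for every level $e\le v$,
\begin{equation}\label{eq:shift}
e\oslash v=e\ \text{ if } e\ll c,\qquad\qquad d\le e\oslash v\le\hi(d)\ \text{ if } e\ge c.
\end{equation}

\subsection{Fuzzy description logics with arbitrary connectives}

Let $F$ be a finite set of finitary operations on~$L$. The \emph{connectives} are $\min$, $\max$, $\otimes$ and the members of~$F$. A signature consists of finite sets of concept names, role names and individual names, the last of which is nonempty. An \emph{atomic concept} is a concept name or, if nominals are allowed, $\{a\}$ for an individual name~$a$. Our results on finite chains hold both with and without nominals. \emph{Concepts} are given by
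\[
C::=u\mid A\mid f(C,\ldots,C)\mid\exists r.C,
\]
where $u\in L$, $A$ is an atomic concept, $f$ is a connective and $r$ is a role name. We write $\sqcap$ and $\sqcup$ for $\min$ and $\max$.

An \emph{interpretation} $\I$ has a finite nonempty domain $\Delta^\I$. It assigns a function $A^\I:\Delta^\I\to L$ to each concept name, a function $r^\I:\Delta^\I\times\Delta^\I\to L$ to each role name, and an element $a^\I$ to each individual name. The nominal $\{a\}$ has value $m$ at $a^\I$ and $0$ elsewhere. Constants and connectives are evaluated pointwise, and
\[
(\exists r.C)^\I(x)=\max\{r^\I(x,y)\otimes C^\I(y)\mid y\in\Delta^\I\}.
\]
We omit the superscript when it is clear to which interpretation an element belongs. If $r(x,y)>0$, we call $y$ an $r$-\emph{successor} of $x$ and speak of an \emph{edge} of degree $r(x,y)$.

Universal restrictions are definable in the standard settings. If $F$ contains the residuum, written $\to$ in concepts, then $\forall r.C$ is the minimum of the concepts $(\exists r.(C\to u))\to u$ over $u\in L$. \emph{Zadeh $\ALC$} over $L$ is the case $\otimes=\min$ and $F=\{\neg\}$, with $\neg u=m-u$ and $\forall r.C=\neg\exists r.\neg C$.

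\subsection{The minimization problem}

Let $\gamma$ be a nonzero idempotent. Interpretations $\I$ and $\J$ are $\gamma$-\emph{equivalent} if
\[
\min(\gamma,C^\I(a^\I))=\min(\gamma,C^\J(a^\J))
\]
for all concepts $C$ and individual names~$a$. For the G\"odel t-norm this is the preservation of concept assertions up to degree $\gamma$ studied in~\cite{Nguyen25}. The case $\gamma=m$ is called \emph{exact}. A \emph{minimal $\gamma$-reduction} of $\I$ is a $\gamma$-equivalent interpretation with the least number of elements. It need not be a quotient or a substructure of~$\I$.

The problem $\MIN(\otimes,F,\gamma)$ asks, given $\I$ and a number $K$, whether some interpretation with at most $K$ elements is $\gamma$-equivalent to~$\I$. The parameters $L,\otimes,F,\gamma$ are fixed. The signature is part of the input unless stated otherwise.

\section{Computing logical preorders}\label{sec:preorders}

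\subsection{Dependencies between levels}

A \emph{section} is a map $p:L\to L$ obtained from a connective by fixing all arguments but one. The \emph{dependency graph} has the levels as vertices. It has
\begin{itemize}
\item a positive arc from $c$ to $d$ if $p(d-1)<c\le p(d)$ for some section $p$;
\item a negative arc from $c$ to $d$ if $p(d)<c\le p(d-1)$ for some section $p$.
\end{itemize}
The sign of a walk is the product of the signs of its arcs, and the empty walk is positive. We say that $c$ \emph{sees} $d$ (positively, negatively) if there is a (positive, negative) walk from $c$ to~$d$. Let $U(c)$ be the set of levels seen by~$c$.

The sections of $\min$ and $\max$ contribute only positive loops. By~\eqref{eq:res}, those of $\otimes$ contribute exactly the positive arcs from each $c$ to the levels in $[c,\hi(c)]$. We will often use the fact that \emph{$c$ sees all of $[c,\hi(c)]$ positively}.

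\begin{definition}\label{def:obs}
A level $c$ is \emph{full} if it sees every level $e\ll c$. A $\gamma$-\emph{obstruction} is a pair of levels $c\ll d$ such that $d$ does not see $c$ and one of the following holds:
\begin{enumerate}[(O1)]
\item $d\le\gamma$, $c$ sees every level $e\ll d$, and $c$ does not see $d$;
\item $c\le\gamma$, $c$ is full, and $c$ sees $d$ with exactly one sign.
\end{enumerate}
\end{definition}

The existence of an obstruction can be decided from the truth tables in polynomial time, by graph search. The motivating example illustrates~(O1).

\subsection{Preorders on truth values and on individuals}

For $u,v\in L$, write $u\sqsubseteq_c v$ if
\begin{itemize}
\item $u\ge d$ implies $v\ge d$ for every $d$ seen positively by $c$, and
\item $v\ge d$ implies $u\ge d$ for every $d$ seen negatively by $c$.
\end{itemize}
This is a preorder. Its symmetric part is denoted by $\approx_c$. Thus $u\approx_c v$ says that $u$ and $v$ reach the same levels of $U(c)$.

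For elements $x,y$, possibly of different interpretations, and levels $c,d$, define
\[
(x,c)\preceq(y,d)\quad\text{iff}\quad C(x)\ge c\text{ implies }C(y)\ge d\text{ for every concept }C.
\]
Taking the constant $c$ for $C$ shows that this forces $d\le c$. We write $x\preceq_c y$ for $(x,c)\preceq(y,c)$, and $x\sim_c y$ if also $y\preceq_c x$. Hence $\I$ and $\J$ are $\gamma$-equivalent iff $a^\I\sim_c a^\J$ for all $a$ and all levels $c\le\gamma$.

\begin{lemma}\label{lem:dep}
\begin{enumerate}[(a)]
\item Every connective is monotone with respect to $\sqsubseteq_c$, and hence respects $\approx_c$.
\item Let $x\preceq_c y$. If $c$ sees $d$ positively, then $x\preceq_d y$. If $c$ sees $d$ negatively, then $y\preceq_d x$. In particular, $\sim_c$ refines $\sim_d$ for every $d\in U(c)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By transitivity it suffices to consider a section~$p$. For $u<v$, the relation $u\sqsubseteq_c v$ says that $c$ sees no level in $(u,v]$ negatively. For $u>v$, it says that $c$ sees no level in $(v,u]$ positively. So we may assume that $u\sqsubseteq_c v$ and $\{u,v\}=\{d-1,d\}$.

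Suppose that $p(u)\not\sqsubseteq_c p(v)$. Then $c$ sees some $e$ with a sign $\tau$, where either $\tau=+$ and $p(v)<e\le p(u)$, or $\tau=-$ and $p(u)<e\le p(v)$. If $u=d$, then $p$ yields an arc of sign $\tau$ from $e$ to $d$, so $c$ sees $d$ positively. If $u=d-1$, the arc has sign $-\tau$, so $c$ sees $d$ negatively. Both cases contradict $u\sqsubseteq_c v$.

(b) It suffices to consider one arc, given by a section~$p$. For a concept $C$, let $C'=p((C\sqcap d)\sqcup(d-1))$. If the arc is positive, then $C'\ge c$ holds exactly where $C\ge d$ holds. If it is negative, then $C'\ge c$ holds exactly where $C\ge d$ fails.
\end{proof}

Define $S_r(x,c)=\{(y,\,c\oslash r(x,y))\mid r(x,y)\ge c\}$. By~\eqref{eq:res},
\begin{equation}\label{eq:ex}
(\exists r.C)(x)\ge c\quad\text{iff}\quad C(y)\ge d\text{ for some }(y,d)\in S_r(x,c).
\end{equation}
A set $S$ of pairs \emph{dominates} a pair $\pi$ if $\pi\preceq\pi'$ for some $\pi'\in S$. It dominates a set if it dominates all its members. A pair $\pi\in S$ is \emph{maximal} if $\pi\preceq\pi'\in S$ implies $\pi'\preceq\pi$.

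\begin{lemma}\label{lem:match}
\begin{enumerate}[(a)]
\item If $x\preceq_c x'$, then $S_r(x',c)$ dominates $S_r(x,c)$.
\item If $x\sim_c x'$ and $(y,d)$ is maximal in $S_r(x,c)$, then $S_r(x',c)$ contains a pair $(y',d)$ with $y'\sim_d y$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose that $(y,d)\in S_r(x,c)$ is not dominated. For each $(y',d')\in S_r(x',c)$, choose a concept with value at least $d$ at $y$ and less than $d'$ at~$y'$. Let $C$ be the minimum of these concepts and the constant~$m$. By~\eqref{eq:ex}, $\exists r.C$ reaches $c$ at $x$ but not at $x'$, a contradiction.

(b) Applying (a) twice gives $(y,d)\preceq(y',d')\preceq\pi$ with $(y',d')\in S_r(x',c)$ and $\pi\in S_r(x,c)$. By maximality, $(y',d')\preceq(y,d)$. Hence $d'=d$ and $y'\sim_d y$.
\end{proof}

The next lemma provides two ways of establishing these relations.

\begin{lemma}\label{lem:suff}
\begin{enumerate}[(a)]
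\item Let $Z$ be a relation such that, for every $(x,x')\in Z$:
\begin{itemize}
\item $A(x)\sqsubseteq_c A(x')$ for all atomic concepts $A$;
\item all edges leaving $x$ or $x'$ have degree $m$;
\item for every $r$, each $r$-successor of $x$ is related by $Z$ to an $r$-successor of $x'$, and conversely.
\end{itemize}
Then $x\preceq_c x'$ for all $(x,x')\in Z$. If the first condition holds with $\approx_c$, then $x\sim_c x'$.
\item Suppose that $x$ and $x'$ agree on all atomic concepts, and that $S_r(x,e)$ and $S_r(x',e)$ dominate each other for all $r$ and all $e\in U(c)$. Then $x\sim_c x'$.
\end{enumerate}
\end{lemma}

\begin{proof}
We show by induction on $C$ that $C(x)\sqsubseteq_c C(x')$ in (a), and $C(x)\approx_c C(x')$ in (b). Connectives are handled by Lemma~\ref{lem:dep}(a). In (b), the case $\exists r.C$ follows from~\eqref{eq:ex}. In (a), list all pairs $(y_i,y'_i)\in Z$ of $r$-successors of $x$ and~$x'$. The values of $\exists r.C$ are $\max_i C(y_i)$ and $\max_i C(y'_i)$, or both $0$ if the list is empty, and $\max$ is monotone for $\sqsubseteq_c$. For the last claim of (a), apply the first one also to $Z^{-1}$.
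\end{proof}

\subsection{A saturation algorithm}

Algorithm~\ref{alg:pre} computes $\preceq$, storing each concept as its vector of values. To compare elements of two interpretations, apply it to their disjoint union, reading nominals as concept names.

\begin{algorithm}[ht]
\caption{ComputePreorder}\label{alg:pre}
\KwIn{an interpretation $\I$.}
\KwOut{the relation $\preceq$ on $\Delta^\I\times\{1,\ldots,m\}$.}
let $\mathcal C$ consist of the constants and the atomic concepts\;
\Repeat{no concept was added}{
  for each $(y,d)$, let $C_{y,d}$ be the minimum of all $C\in\mathcal C$ with $C(y)\ge d$\;
  let the \emph{candidates} be all $\exists r.C_{y,d}$ and all $f(C_1,\ldots,C_k)$ with $f$ a connective and $C_1,\ldots,C_k\in\mathcal C$\;
  if some candidate takes, at some $x,x'$, a pair of values that no member of $\mathcal C$ takes there, then add one such candidate to $\mathcal C$\;
}
declare $(x,c)\preceq(y,d)$ iff no $C\in\mathcal C$ has $C(x)\ge c$ and $C(y)<d$\;
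\end{algorithm}

\begin{lemma}\label{lem:compute}
Algorithm~\ref{alg:pre} is correct and runs in polynomial time.
\end{lemma}

\begin{proof}
At most $|\Delta^\I|^2(m+1)^2$ concepts are added. Since $F$ is fixed, each round takes polynomial time.

Let $V(x,x')=\{(C(x),C(x'))\mid C\in\mathcal C\}$ at termination. This set contains all pairs $(u,u)$, is closed under the connectives, and contains the pair of values of every candidate. It suffices to show that it contains the pair of values of every concept. We use induction on the concept, for all $x,x'$ simultaneously.

Only the case $\exists r.C$ needs an argument. Let its values at $x,x'$ be $u,u'$. By symmetry we may assume $u>u'$. Choose $(y,d)\in S_r(x,u)$ with $C(y)\ge d$. For every $y'$, some member of $\mathcal C$ agrees with $C$ at $y$ and $y'$, so $C_{y,d}(y')\le C(y')$. Hence the candidate $C'=\exists r.C_{y,d}$ satisfies $C'(x)\ge u$ and $C'(x')\le u'$. Taking the minimum with $(u,u)$ and then the maximum with $(u',u')$ gives $(u,u')\in V(x,x')$.
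\end{proof}

\section{Minimizing fuzzy interpretations}\label{sec:alg}

Throughout this section, \emph{we assume that there is no $\gamma$-obstruction}. Call a level $c$ \emph{essential} if $U(c)=U(g)$ for some full level $g\le\gamma$. The assumption is used only through the following lemma.

\begin{lemma}\label{lem:levels}
\begin{enumerate}[(a)]
\item The sets $U(c)$, for essential $c$, form a chain under inclusion.
\item For every level $d\le\gamma$ there is a full level $g$, with $g=d$ or $g\ll d$, that sees $d$ and every $e\ll d$. In particular, some full level $c_*\le\gamma$ sees all levels up to $\gamma$.
\item Let $c$ be essential, $d\in U(c)$ and $W=\{e\in U(c)\mid e\ll d\}$. Then one of the following holds:
\begin{enumerate}[(i)]
\item $d$ is essential and sees all of $W$;
\item some essential $g\in W$ sees all of $W$, and sees with both signs every $e\in W\cup\{d\}$ such that $g\ll e$.
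\end{enumerate}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $g<g'$ be full. If they lie in one block, then $g$ sees $g'$. Otherwise $g'$ sees $g$.

(b) We use induction on the block of~$d$. In the first block, take $g=d$. Otherwise, apply the hypothesis to the least level of the preceding block. This gives a full level $g'\ll d$ that sees every $e\ll d$. If $g'$ sees $d$, take $g=g'$. If not, then $d$ sees $g'$, since $(g',d)$ is not an obstruction of type (O1). In that case $d$ is full, and we take $g=d$. To obtain $c_*$, use $d=\lo(\gamma)+1$.

(c) We may assume that $c$ is full and $c\le\gamma$. If $c\ll d$, put $g_0=c$. Otherwise $d\le\hi(c)\le\gamma$, and we let $g_0$ be the level given by (b). It belongs to $U(c)$, because $g_0=d$ or $g_0\ll c$. In both cases, $g_0\le\gamma$ is a full member of $W\cup\{d\}$ that sees this whole set.

If $d$ sees $g_0$, then (i) holds. Otherwise $g_0\in W$. Let $g$ be the greatest member of $W$ that sees $g_0$, so that $U(g)=U(g_0)$. Let $e\in W\cup\{d\}$ with $g\ll e$. Then $g_0\ll e$, $g_0$ sees $e$, and $e$ does not see $g_0$. As (O2) is excluded, $g_0$ sees $e$ with both signs, and so does~$g$.
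\end{proof}

Fix an input~$\I$. In the construction below, $\preceq$, $\sim_c$ and $S_r$ refer to~$\I$. The set $D$ of \emph{demands} is the least set of pairs such that:
\begin{enumerate}[(D1)]
\item $(a^\I,c_*)\in D$ for every individual name $a$;
\item if $(x,c)\in D$ and $x'\sim_c x$, then $(x',c)\in D$;
\item if $(x,c)\in D$, $e\in U(c)$, $(y,d)$ is maximal in some $S_r(x,e)$, and $d$ is essential, then $(y,d)\in D$.
\end{enumerate}
For $(x,c)\in D$, the $\sim_c$-class $[x]_c\subseteq\Delta^\I$ is a \emph{demanded class}. By Lemmas~\ref{lem:dep}(b) and~\ref{lem:levels}(a), any two demanded classes are nested or disjoint.

Let $H$ consist of one element from each inclusion-minimal demanded class. For $x\in H$, let $U_x$ be the largest of the sets $U(c)$ with $(x,c)\in D$. These are the levels at which $x$ has to keep its behavior. Every demanded class meets $H$, so by (D2):
\begin{equation}\label{eq:rep}
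\text{for every }(y,d)\in D\text{ there is }y'\in H\text{ with }y'\sim_d y\text{ and }U(d)\subseteq U_{y'}.
\end{equation}
For $x,y\in H$, a value $v\in L$ is \emph{safe} for $(x,r,y)$ if, for every $e\in U_x$ with $e\le v$,
\[
e\oslash v\in U_y\qquad\text{and}\qquad S_r(x,e)\text{ dominates }(y,e\oslash v).
\]
The value $0$ is always safe. Algorithm~\ref{alg:min} uses the greatest safe degrees.

\begin{algorithm}[ht]
\caption{Minimize}\label{alg:min}
\KwIn{an interpretation $\I$, for a logic without $\gamma$-obstructions.}
\KwOut{a minimal $\gamma$-reduction $\J$ of $\I$.}
compute $\preceq$ by Algorithm~\ref{alg:pre}\;
compute $D$, $H$ and the sets $U_x$\;
set $\Delta^\J:=H$, and let $A^\J$ be the restriction of $A^\I$ to $H$, for each concept name $A$\;
choose $a^\J\in H\cap[a^\I]_{c_*}$, for each individual name $a$\;
let $r^\J(x,y)$ be the greatest value that is safe for $(x,r,y)$, for all $r$ and $x,y\in H$\;
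\Return{$\J$}\;
\end{algorithm}

\begin{example}
Let $m=\gamma=2$ and $\otimes=\min$. Let $F$ consist of the Baaz projection $\triangle$, which maps $m$ to $m$ and all other values to $0$, and of $u\mapsto m-\triangle u$. Level $1$ sees level $2$ with both signs, and $2$ does not see $1$. There is no obstruction, and only $1$ is essential.

Let $\Delta^\I=\{x,y,z\}$ and $a^\I=x$, with nonzero degrees $r(x,y)=2$, $r(x,z)=1$ and $P(z)=1$. Then $y\preceq_1 z$, but not conversely. So $D=\{(x,1),(z,1)\}$ and $H=\{x,z\}$. Since $y\sim_2 z$, the algorithm sets $r^\J(x,z)=2$. It thus deletes the target of the stronger edge and raises the degree of the weaker one.
\end{example}

The next lemma says that safe edges provide all the witnesses that are needed.

\begin{lemma}\label{lem:witness}
Let $x\in H$, $e\in U_x$ and $(\exists r.C)^\I(x)\ge e$. Then there are $y'\in H$ and a value $v$, safe for $(x,r,y')$, such that $v\otimes C^\I(y')\ge e$.
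\end{lemma}

\begin{proof}
Let $e_0$ be the least member of $U_x$ in the block of $e$, and let $w=\delta(e_0,e)$. Then $w\otimes u\ge e_0$ iff $u\ge e$. Also, $\exists r.(w\otimes C)$ and $w\otimes\exists r.C$ have the same values. Replacing $C$ by $w\otimes C$, we may therefore assume that $e=e_0$.

By~\eqref{eq:ex}, there is $(y,d)\in S_r(x,e)$ with $C(y)\ge d$, and we may choose it maximal. Note that $d\in U_x$. Put $v=\min(r(x,y),\hi(e))=\delta(e,d)$ and $W=\{\beta\in U_x\mid\beta\ll d\}$. For every $\beta\in U_x$ with $\beta\le v$, we have $\beta\oslash v=\beta\oslash r(x,y)$, and so
\begin{equation}\label{eq:active}
(y,\beta\oslash v)\in S_r(x,\beta).
\end{equation}
By~\eqref{eq:shift} and the minimality of $e$, for such a $\beta$ either $\beta\oslash v=\beta\in W$, or $\beta\oslash v\in U(d)$. It remains to find $y'\in H$ such that $y'\sim_d y$ and $v$ is safe for $(x,r,y')$. Apply Lemma~\ref{lem:levels}(c) with $U(c)=U_x$.

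In case (i), $(y,d)\in D$ by (D3). Take $y'$ from~\eqref{eq:rep}. Each of the levels $\beta\oslash v$ lies in $U(d)\subseteq U_{y'}$, and $y'$ is equivalent to $y$ at this level. By~\eqref{eq:active}, $v$ is safe.

In case (ii), we have $(y,g)\in S_r(x,g)$. Choose a maximal $(z,g')\in S_r(x,g)$ with $(y,g)\preceq(z,g')$. Then $g'\le g$, while $g'=g\oslash r(x,z)\ge g$. Hence $g'=g$ and $r(x,z)\ge\hi(g)$. By (D3), $(z,g)\in D$. Take $y'\in H$ with $y'\sim_g z$ and $U(g)\subseteq U_{y'}$. All the levels $\beta\oslash v$ lie in $U(g)$, hence in $U_{y'}$.

Since $y\preceq_g y'$, Lemma~\ref{lem:dep}(b) shows that $y$ and $y'$ are equivalent at every level that $g$ sees with both signs. This includes all of $U(d)$ and all $\beta\in W$ with $g\ll\beta$. So $y'\sim_d y$, and for $g\ll\beta$ the required domination follows from~\eqref{eq:active}. For $\beta\le\hi(g)$, we have $\beta\oslash v=\beta$ and $(y',\beta)\preceq(z,\beta)\in S_r(x,\beta)$. Hence $v$ is safe.
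\end{proof}

\begin{lemma}\label{lem:preserve}
The interpretation $\J$ returned by Algorithm~\ref{alg:min} is $\gamma$-equivalent to $\I$.
\end{lemma}

\begin{proof}
We prove by induction on $C$ that
\[
C^\J(x)\ge e\quad\text{iff}\quad C^\I(x)\ge e,\qquad\text{for all }x\in H\text{ and }e\in U_x.
\]
This suffices, because $a^\J\sim_{c_*}a^\I$ holds in $\I$ and $\{1,\ldots,\gamma\}\subseteq U(c_*)\subseteq U_{a^\J}$.

The claim is clear for constants and concept names. If nominals are allowed, then $[a^\I]_{c_*}=\{a^\I\}$. So $a^\J=a^\I$, and the claim holds for $\{a\}$. Connectives are handled by Lemma~\ref{lem:dep}(a).

Suppose that $(\exists r.C)^\J(x)\ge e$. Then some $y\in H$ has $v=r^\J(x,y)\ge e$ and $C^\J(y)\ge e\oslash v$. As $v$ is safe, $e\oslash v\in U_y$, so $C^\I(y)\ge e\oslash v$. Domination and~\eqref{eq:ex} give $(\exists r.C)^\I(x)\ge e$.

Conversely, suppose that $(\exists r.C)^\I(x)\ge e$, and take $y'$ and $v$ from Lemma~\ref{lem:witness}. Then $v\ge e$, $C^\I(y')\ge e\oslash v$ and $e\oslash v\in U_{y'}$. By induction, $v\otimes C^\J(y')\ge e$. Since $r^\J(x,y')\ge v$, we get $(\exists r.C)^\J(x)\ge e$.
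\end{proof}

\begin{lemma}\label{lem:minimal}
Every interpretation $\J'$ that is $\gamma$-equivalent to $\I$ has at least $|H|$ elements.
\end{lemma}

\begin{proof}
For every $(x,c)\in D$, some element of $\J'$ is $\sim_c$-equivalent to~$x$. This follows by induction on the generation of $D$, using $\gamma$-equivalence for (D1), transitivity for (D2), and Lemmas~\ref{lem:dep}(b) and~\ref{lem:match}(b) for (D3).

For each minimal demanded class, choose a demand that defines it and a corresponding element of~$\J'$. Suppose that the same element is chosen for $(x,c)$ and $(y,d)$. By Lemma~\ref{lem:levels}(a), we may assume that $U(d)\subseteq U(c)$. Then $x\sim_d y$, so $[x]_c$ meets $[y]_d$. Distinct minimal demanded classes are disjoint, so the two classes coincide.
\end{proof}

The set $D$ has at most $m|\Delta^\I|$ members. Once $\preceq$ is known, every step of Algorithm~\ref{alg:min} takes polynomial time. Together with Lemmas~\ref{lem:compute}, \ref{lem:preserve} and~\ref{lem:minimal}, this proves the following theorem.

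\begin{theorem}\label{thm:alg}
If there is no $\gamma$-obstruction, Algorithm~\ref{alg:min} computes a minimal $\gamma$-reduction in polynomial time. Its size equals the number of inclusion-minimal demanded classes.
\end{theorem}

\begin{remark}\label{rem:inverse}
If every level sees all smaller levels, Theorem~\ref{thm:alg} also holds with inverse roles, where $r^{-1}(x,y)=r(y,x)$. Treat $r^{-1}$ as a further role, and let $r^\J(x,y)$ be the greatest value that is safe for both $(x,r,y)$ and $(y,r^{-1},x)$. Only Lemma~\ref{lem:witness} needs an addition. All levels are now full, and the proof of Lemma~\ref{lem:levels}(c) always gives case (i). Both $U_x$ and $U(d)$ contain all levels up to $\hi(e)$. So, for every level $\beta\le v$, we have $\beta\oslash v\in U_x$, $(x,\beta\oslash v)\in S_{r^{-1}}(y,\beta)$ and $y\sim_\beta y'$. By Lemma~\ref{lem:match}(a), $v$ is also safe for $(y',r^{-1},x)$.
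\end{remark}

\section{Hardness of minimization}\label{sec:hard}

Both reductions use one individual name $a$, which denotes an element $\rho$, and two role names $r$ and~$s$. Degrees that are not specified are~$0$. We write $\exists s^i.C$ for $i$ nested existential restrictions.

\subsection{Independent levels}

Let $c\ll d$ be levels such that
\begin{equation}\label{eq:indep}
c\notin U(d),\qquad d\notin U(c),\qquad\text{and every level }e\ll d\text{ lies in }U(c)\cup U(d).
\end{equation}
Every obstruction of type (O1) has these properties. Put $\alpha=\lo(d)+1$ and $v=\delta(\alpha,d)$. Note that $v>\hi(c)$.

Let $\mathcal T=(T_1,\ldots,T_k)$ be a family of nonempty sets with union $\{1,\ldots,n\}$, and let $N\ge2$. The interpretation $\I(\mathcal T,N)$ has the elements $\rho$, $x_j$, $y_{p,b}$ and $h_p$, for $1\le j\le k$, $1\le p\le n$ and $1\le b\le N$. Its degrees are as follows:
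\begin{itemize}
\item $r(\rho,x_j)=v$, \ $r(x_j,y_{p,b})=m$ for $p\in T_j$, \ and $r(y_{p,b},h_p)=m$;
\item $s$ forms the cycles $x_1,\ldots,x_k,x_1$ and $h_1,\ldots,h_n,h_1$, with edges of degree $m$;
\item $M$ has value $m$ at $x_k$;
\item $P$ has value $c$ at $h_n$, and $c-1$ elsewhere;
\item $Q_b$ has value $d$ at $y_{1,b},\ldots,y_{n,b}$, and $d-1$ elsewhere.
\end{itemize}
We call the following $K=1+k+2n$ concepts \emph{identifiers}:
\[
\exists r.M,\qquad X_j=\exists s^{k-j}.M,\qquad E_p=\exists s^{n-p}.P,\qquad Y_p=\exists r.E_p.
\]
An element \emph{has} an identifier if its value there is at least~$c$. Each element of $\I(\mathcal T,N)$ has exactly one identifier. In the displayed order, they belong to $\rho$, $x_j$, $h_p$ and the elements $y_{p,b}$.

\begin{lemma}\label{lem:sub}
Assume~\eqref{eq:indep}. Let $Y$ be a set of pairs $(p,b)$ in which every $p$ occurs and such that, for all $j$ and $b$, some $p\in T_j$ has $(p,b)\in Y$. Deleting from $\I=\I(\mathcal T,N)$ all $y_{p,b}$ with $(p,b)\notin Y$ gives an interpretation $\J$ that is $m$-equivalent to~$\I$.
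\end{lemma}

\begin{proof}
Consider the following relations between $\I$ and $\J$, where all indices range freely:
\begin{align*}
Z_1&=\{(x_j,x_j),(h_p,h_p)\}\cup\{(y_{p,b},y_{p,b'})\mid(p,b')\in Y\},\\
Z_2&=\{(x_j,x_j),(h_p,h_q)\}\cup\{(y_{p,b},y_{q,b})\mid(q,b)\in Y\}.
\end{align*}
By the two conditions on $Y$, both relations match successors as required in Lemma~\ref{lem:suff}(a). Atomic values at elements related by $Z_1$ can differ only as $d-1$ versus $d$, and $d-1\approx_c d$. For $Z_2$ they can differ only as $c-1$ versus $c$, and $c-1\approx_d c$. Hence the two copies of $x_j$ are equivalent at all levels of $U(c)\cup U(d)$. By~\eqref{eq:shift} and~\eqref{eq:indep}, this set contains $e\oslash v$ for every level $e\le v$. By Lemma~\ref{lem:suff}(b), the two copies of $\rho$ are equivalent at all levels.
\end{proof}

\begin{lemma}\label{lem:O1}
If there is a $\gamma$-obstruction of type (O1), then $\MIN(\otimes,F,\gamma)$ is NP-hard.
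\end{lemma}

\begin{proof}
We reduce from \textsc{Set Splitting}~\cite{GJ79}: can $\{1,\ldots,n\}$ be colored with $1$ and $2$ so that each $T_j$ contains both colors? The instance produced is $\I=\I(\mathcal T,2)$ with the bound~$K$. Given such a coloring $\chi$, Lemma~\ref{lem:sub} with $Y=\{(p,\chi(p))\mid 1\le p\le n\}$ gives an equivalent interpretation with $K$ elements.

Conversely, let $\J$ be $\gamma$-equivalent to $\I$ and have at most $K$ elements. As $d\le\gamma$, we have $a^\J\sim_c\rho$ and $a^\J\sim_\alpha\rho$. In $\I$, the set $S_r(x,c)$ consists of the pairs $(y,c)$ with $y$ an $r$-successor of~$x$. A maximal pair above $(y,c)$ has the same identifier as~$y$. Apply Lemma~\ref{lem:match}(b) along the $r$-paths from~$\rho$. For every identifier, this gives an element of $\J$ that is $\sim_c$-equivalent to an element of $\I$ with that identifier. These $K$ elements have exactly one identifier each, so they are distinct and exhaust~$\J$. Let $x'_j$ and $y'_p$ be those with identifiers $X_j$ and~$Y_p$. Color $p$ with $1$ if $Q_1(y'_p)\ge d$, and with $2$ otherwise.

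Fix $j$ and $b$. The set $S_r(\rho,\alpha)$ consists of the pairs $(x_i,d)$, which the concepts $X_i$ make incomparable. So some element of $\J$ is $\sim_d$-equivalent to~$x_j$. It has the identifier $X_j$, and is therefore~$x'_j$. Because of $Q_b$, some pair of the form $(y_{q,b},d)$ is maximal in $S_r(x_j,d)$. Hence there is $y'$ in $\J$ with
\[
r(x'_j,y')\ge d,\qquad Q_b(y')\ge d,\qquad Q_{3-b}(y')<d.
\]
As $d>\hi(c)$, we have $(y',c)\in S_r(x'_j,c)$. Since $x'_j\sim_c x_j$, Lemma~\ref{lem:match}(a) gives $y'\preceq_c y_{p,b'}$ for some $p\in T_j$ and some~$b'$. The identifier of $y'$ must then be $Y_p$. So $y'=y'_p$, and $p$ has color~$b$.
\end{proof}

\subsection{Dependencies with one sign}

In an obstruction of type (O2), the equivalences at the two levels are nested. Hardness comes instead from the freedom to choose a successor that is needed at the higher level but dominated at the lower one.

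\begin{lemma}\label{lem:O2}
If there is a $\gamma$-obstruction of type (O2), then $\MIN(\otimes,F,\gamma)$ is NP-hard.
\end{lemma}

\begin{proof}
\emph{Choice of levels.}
Let $(c_0,d)$ be the obstruction and $U=U(c_0)$. Among the blocks before that of $d$, take the last one that contains a member of $U$ seeing~$c_0$. Let $c$ be the least member of $U$ in this block. Then $c$ sees $c_0$, so $U(c)=U$ and $\sim_c$ equals $\sim_{c_0}$. We have the following properties.
\begin{itemize}
\item The level $c$ sees $d$ with exactly one sign $\sigma$, since otherwise $c_0$ would see $d$ with both. In particular, $c$ does not see itself negatively.
\item No $e\in U$ with $c\ll e\ll d$ sees $c$, and no member of $U(d)$ sees $c$.
\end{itemize}
By the first property, $c-1\sqsubseteq_c c$. Also, $d-1\sqsubseteq_c d$ if $\sigma=+$, and $d\sqsubseteq_c d-1$ if $\sigma=-$. Let $\alpha$ be the least member of $U$ in the block of~$d$. Put $v_1=\delta(\alpha,d)$ and $v_0=\delta(\lo(c_0)+1,c_0)$.

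\smallskip\emph{Construction.}
We reduce from satisfiability. Let $\varphi_1,\ldots,\varphi_k$ be nonempty clauses over $n\ge2$ variables. By adding tautological clauses, we may assume that every literal occurs. Order $B=\{\bot,0,1,\top\}$ by $\bot<0<\top$ and $\bot<1<\top$, with $0$ and $1$ incomparable. Order the \emph{words} in $B^n$ componentwise, and call those in $\{0,1\}^n$ \emph{Boolean}. Let $\bo=\bot^n$. For a literal $\ell$, let $\bz_\ell$ have the value satisfying $\ell$ at the position of its variable, and $\top$ elsewhere. A Boolean word $\by$ satisfies $\ell$ iff $\by\le\bz_\ell$.

Choose Boolean words $\by_1,\ldots,\by_k$ such that $\by_j$ satisfies $\varphi_j$. The interpretation $\I=\I(\by_1,\ldots,\by_k)$ has five sorts of elements:
\[
\rho;\qquad x_0,\ldots,x_k;\qquad\text{the words }\bo,\ \bz_\ell,\ \by_j;\qquad t_{i,b}\ \ (1\le i\le n,\ b\in B);\qquad h_1,\ldots,h_n.
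\]
Equal words are the same element. Each sort has its own concept name, with value $m$ on that sort. The other degrees are as follows:
\begin{itemize}
\item $s(\rho,x_0)=v_0$, and $s$ forms the paths $x_0,\ldots,x_k$ and $h_1,\ldots,h_n$ with edges of degree $m$;
\item $r(x_0,\bo)=r(\bw,t_{i,\bw(i)})=r(t_{i,b},h_i)=m$, for all $i$, $b$ and all words $\bw$ in the domain;
\item for $j\ge1$: $r(x_j,\by_j)=v_1$, \ $r(x_j,\bz_\ell)=\hi(c)$ for $\ell\in\varphi_j$, \ and $r(x_j,\bo)=\lo(c)$;
\item $M(x_k)=M(h_n)=m$;
\item for $b'\in\{0,1\}$, $P_{b'}(t_{i,b})$ is $c$ if $b'\le b$, and $c-1$ otherwise;
\item if $\sigma=+$, then $Q_0(t_{i,b})=d$ for $b\ne\bot$, $Q_1(t_{i,\top})=d$, and the remaining values of $Q_0,Q_1$ at the elements $t_{i,b}$ are $d-1$; if $\sigma=-$, the values $d$ and $d-1$ are interchanged.
\end{itemize}
Let $K=k+7n+3$ be the number of elements other than Boolean words. We claim that the clauses are jointly satisfiable iff some interpretation with at most $K+1$ elements is $\gamma$-equivalent to~$\I$.

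Put $G_i=\exists r.\exists s^{n-i}.M$. Its value at $t_{i',b}$ is $m$ if $i'=i$, and $0$ otherwise. In particular, the successors of a word are pairwise incomparable at every level. For $b\in\{0,1\}$,
\begin{equation}\label{eq:bit}
(\exists r.(G_i\sqcap P_b))(\bw)\ge c\quad\text{iff}\quad b\le\bw(i).
\end{equation}
We need three facts. The first two also hold for words taken from different interpretations of this form.
\begin{enumerate}[(F1)]
\item $\bw\preceq_c\bw'$ iff $\bw\le\bw'$. The ``only if'' part follows from~\eqref{eq:bit}. For the converse, note that $b\le b'$ implies $A(t_{i,b})\sqsubseteq_c A(t_{i,b'})$ for all atomic~$A$. Apply Lemma~\ref{lem:suff}(a) to the pairs $(\bw,\bw')$, $(t_{i,\bw(i)},t_{i,\bw'(i)})$ and $(h_i,h_i)$.
\item If $e$ does not see $c$, then all Boolean words are $\sim_e$-equivalent. This follows from the same pairs, since $t_{i,0}$ and $t_{i,1}$ differ only in the values $c-1\approx_e c$ of $P_0,P_1$.
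\item For $b\in\{0,1\}$, only $t_{i,0}$ and $t_{i,1}$ are $\sim_d$-equivalent to $t_{i,b}$ in $\I$, as the sorts, $G_i$, $Q_0$ and $Q_1$ show. By the sorts and Lemma~\ref{lem:match}(b), it follows that only Boolean words are $\sim_d$-equivalent to a Boolean word.
\end{enumerate}

\emph{From an assignment to a small interpretation.}
Let $\by$ satisfy all clauses. Then $\J=\I(\by,\ldots,\by)$ has $K+1$ elements. We show that the two copies of $x_j$ are $\sim_c$-equivalent, by downward induction on $j$, using Lemma~\ref{lem:suff}(b). The role $s$ is covered by the induction hypothesis. The words $\bo$ and $\bz_\ell$ give the same values to all concepts in $\I$ and~$\J$. So let $j\ge1$, $e\in U$ and $e\le v_1$. We show that the set $S_r(x_j,e)$ of $\J$ dominates $(\by_j,e\oslash v_1)$. The argument with $\I$ and $\J$ interchanged is the same.

Choose $\ell\in\varphi_j$ with $\by_j\le\bz_\ell$. By (F1), $\bo\preceq_c\by_j\preceq_c\bz_\ell$.
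\begin{itemize}
\item If $e\ll c$, then $e\oslash v_1=e$, and $S_r(x_j,e)$ contains $(\bo,e)$ and $(\bz_\ell,e)$. If $c$ sees $e$ positively, then $\by_j\preceq_e\bz_\ell$. If it sees $e$ negatively, then $\by_j\preceq_e\bo$.
\item If $e$ lies in the block of $c$, then $e\ge c$, so $c$ sees $e$ positively. Again $e\oslash v_1=e$, and $(\by_j,e)\preceq(\bz_\ell,e)\in S_r(x_j,e)$.
\item If $c\ll e$, then by~\eqref{eq:shift} either $e\oslash v_1=e\ll d$ or $e\oslash v_1\in U(d)$. In both cases $e\oslash v_1$ does not see~$c$. By (F2), $(\by_j,e\oslash v_1)\preceq(\by,e\oslash v_1)\in S_r(x_j,e)$.
\end{itemize}
Finally, as $c_0$ is full, \eqref{eq:shift} gives $e\oslash v_0\in U$ for every level $e\le v_0$. By Lemma~\ref{lem:suff}(b), the two copies of $\rho$ are equivalent at all levels.

\smallskip\emph{From a small interpretation to an assignment.}
Let $\J$ be $\gamma$-equivalent to $\I$ and have at most $K+1$ elements. Every element $\xi$ of $\I$ that is not a Boolean word has a \emph{copy} $\xi'\sim_c\xi$ in~$\J$. For $\rho$ this holds because $c_0\le\gamma$. For the other elements it follows successively from Lemma~\ref{lem:match}(b):
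\begin{itemize}
\item $S_s(\rho,\lo(c_0)+1)=\{(x_0,c_0)\}$, \ $S_s(x_j,c)=\{(x_{j+1},c)\}$ for $j<k$, \ and $S_r(x_0,c)=\{(\bo,c)\}$;
\item $(\bz_\ell,c)$ is maximal in $S_r(x_j,c)$ for $\ell\in\varphi_j$, by (F1);
\item each $t_{i,b}$ is a successor of $\bo$ or of some $\bz_\ell$, and $S_r(t_{i,b},c)=\{(h_i,c)\}$.
\end{itemize}
These $K$ elements are pairwise inequivalent at level $c$, by the sorts, the concepts $\exists s^i.M$, $G_i$, $P_0$, $P_1$, and (F1). So their copies are distinct.

For $j\ge1$ we have $x'_j\sim_\alpha x_j$ and $S_r(x_j,\alpha)=\{(\by_j,d)\}$. Hence $x'_j$ has an $r$-edge of degree at least $\alpha$ to an element that is $\sim_d$-equivalent to~$\by_j$. Since $\sim_c$ refines $\sim_d$, (F3) shows that this element is not a copy. It is therefore the one remaining element $y'$ of $\J$, the same for all~$j$.

For each $i$, Lemma~\ref{lem:match}(b) gives an $r$-edge of degree at least $d$ from $y'$ to an element that is $\sim_d$-equivalent to $t_{i,\by_1(i)}$. By its sort, this element differs from~$y'$. By (F3), it is the copy of $t_{i,b_i}$ for some $b_i\in\{0,1\}$. Therefore $(\exists r.(G_i\sqcap P_{b_i}))(y')\ge c$ for all~$i$.

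Now fix $j\ge1$. As $\alpha>\hi(c)$, we have $(y',c)\in S_r(x'_j,c)$. By Lemma~\ref{lem:match}(a) and (F1), $y'\preceq_c\bz_\ell$ for some $\ell\in\varphi_j$. By~\eqref{eq:bit}, $(b_1,\ldots,b_n)\le\bz_\ell$. So $(b_1,\ldots,b_n)$ satisfies every clause.
\end{proof}

\section{The dichotomy and its consequences}\label{sec:dichotomy}

\begin{theorem}\label{thm:main}
Let $\otimes$ be the t-norm of a finite BL-chain $L$, $F$ a finite set of operations on $L$, and $\gamma$ a nonzero idempotent. For the logic of Section~\ref{sec:prel}, with or without nominals, the following hold.
\begin{enumerate}[(a)]
\item If there is no $\gamma$-obstruction, a minimal $\gamma$-reduction can be computed in polynomial time.
\item Otherwise $\MIN(\otimes,F,\gamma)$ is NP-complete, even for a fixed signature with one individual name, two role names and at most ten concept names.
\end{enumerate}
\end{theorem}

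\begin{proof}
Part (a) is Theorem~\ref{thm:alg}. Hardness in (b) follows from Lemmas~\ref{lem:O1} and~\ref{lem:O2}. For membership in NP, guess an interpretation with at most $\min(K,|\Delta^\I|)$ elements and test $\gamma$-equivalence by Lemma~\ref{lem:compute}.
\end{proof}

\begin{corollary}\label{cor:tnorm}
In the setting of Theorem~\ref{thm:main}:
\begin{enumerate}[(a)]
\item for the \L ukasiewicz t-norm, minimization is polynomial for every $F$;
\item for every other t-norm, $\MIN(\otimes,\emptyset,m)$ is NP-complete;
\item if $F$ contains the residuum, or just the maps $u\mapsto(v\Rightarrow u)$ for $v\in L$, minimization is polynomial, also with inverse roles.
\end{enumerate}
\end{corollary}

\begin{proof}
In (a) there is only one block. In (b), $U(c)=[c,\hi(c)]$ for all $c$, so $(1,\hi(1)+1)$ satisfies (O1). For (c), let $d\le c$. Then $d=v\otimes c$, where $v=d$ if $d\ll c$, and $v=\delta(d,c)$ otherwise. Since $(v\Rightarrow u)\ge c$ iff $u\ge d$, every level sees all smaller ones. So there is no obstruction, and Remark~\ref{rem:inverse} applies.
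\end{proof}

\begin{corollary}\label{cor:table}
Let $\otimes=\min$ and $\gamma=m$. For each set $F$ in the following table, minimization is polynomial for the indicated sizes of $L$, and NP-complete for all other finite sizes.
\begin{center}\upshape
\begin{tabular}{|l|l|c|l|}
\hline
$F$ & additional arcs from $c$ & polynomial for & obstruction\\
\hline
none & none & $|L|=2$ & $(1,2)$, (O1)\\
Baaz projection $\triangle$ & positive to $m$ & $|L|=2$ & $(1,m)$, (O2)\\
$\max(0,u+v-m)$ & positive to all $d\ge c$ & $|L|=2$ & $(1,2)$, (O2)\\
G\"odel negation $u\Rightarrow0$ & negative to $1$ & $|L|\le3$ & $(2,3)$, (O1)\\
$\neg$ (Zadeh $\ALC$) & negative to $m+1-c$ & $|L|\le3$ & $(1,2)$, (O1)\\
$\neg$ and $\triangle$ & those of $\neg$ and $\triangle$ & $|L|\le5$ & $(2,3)$, (O1)\\
$\min(m,u+v)$ & positive to all $d\le c$ & all $L$ & none\\
\hline
\end{tabular}
\end{center}
\end{corollary}

\begin{proof}
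The arcs are read off the truth tables, and the last column gives an obstruction for the hard cases. In the tractable cases outside the sixth row, every level sees all smaller ones. In the sixth row, $U(c)=\{1,c,m+1-c,m\}$, and every level sees $m$ with both signs. If $m\le4$, then $m$ is the only level that can fail to see a smaller one, so there is no obstruction.
\end{proof}

\begin{example}
Adding a connective can also make a tractable logic hard. Let $m=\gamma=3$ and $\otimes=\min$. Any single signed arc from $c$ to $d$ is produced by a unary operation that takes the values $c-1$ and $c$ and changes only between $d-1$ and~$d$. With a positive arc from $2$ to $1$ and arcs of both signs from $2$ to $3$, there is no obstruction. Adding a positive arc from $1$ to $3$ creates the obstruction $(1,3)$ of type (O2).
\end{example}

We finally turn to two standard logics over $[0,1]$. Fuzzy $\EL$ has $\top$, concept names, $\sqcap$ and $\exists$, interpreted here with the minimum t-norm. Zadeh $\ALC$ adds $\bot$, $\sqcup$, the negation $1-u$ and $\forall r.C=\neg\exists r.\neg C$. Neither has intermediate truth constants.

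\begin{theorem}\label{thm:real}
Consider exact minimization over $[0,1]$, where the input has degrees in $V=\{0,\frac14,\frac12,\frac34,1\}$ and the reduction may have arbitrary degrees.
\begin{enumerate}[(a)]
\item The problem is NP-hard for fuzzy $\EL$ with the minimum t-norm and for Zadeh $\ALC$, even for a fixed signature.
\item For Zadeh $\ALC$ with an unbounded number of concept names, approximating the minimum size within any constant factor is NP-hard.
\end{enumerate}
\end{theorem}

\begin{proof}
Rounding to $V$ in the direction of $\frac12$ is monotone, fixes $V$ and commutes with $1-u$. So it commutes with the evaluation of concepts in finite interpretations, and it suffices to consider $V$-valued reductions. Identify $V$ with $L$ for $m=4$.

Allowing constants from $L$ does not change equivalence. Indeed, fix a level $e$ and a concept in negation normal form. Replace each constant by $\top$ if it is at least $e$, and by $\bot$ otherwise. By induction, this does not change the set of elements at which the concept reaches~$e$. In the case of $\EL$, allowing $\sqcup$ and $\bot$ does not change equivalence either: every resulting concept is equivalent to $\bot$ or to a disjunction of $\EL$ concepts. The two problems are therefore $\MIN(\min,\emptyset,4)$ and $\MIN(\min,\{\neg\},4)$. This gives (a), by Theorem~\ref{thm:main} and Corollary~\ref{cor:table}.

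For (b), note that $U(3)=\{2,3\}$ and $U(4)=\{1,4\}$, so $c=3$ and $d=4$ satisfy~\eqref{eq:indep}. Let $\I=\I(\mathcal T,N)$ with $N=K=1+k+2n$. Let $T$ be a smallest set that meets every $T_j$, and let $\tau=|T|$. Apply Lemma~\ref{lem:sub} to the set of all pairs $(p,b)$ with $p\in T$ or $b=1$. This gives an equivalent interpretation with at most $K+N\tau\le2N\tau$ elements.

Now let $\J$ be any equivalent interpretation. Suppose that $x'$ in $\J$ satisfies $x'\sim_3x$ for some $x$ in $\I$, and that $r(x',y')=4$. Lemma~\ref{lem:match}(a), at the levels $3$ and $2$, gives $r$-successors $y,z$ of $x$ with $y'\preceq_3y$ and $y'\preceq_2z$. As $2$ sees $3$ negatively,
\begin{equation}\label{eq:sandwich}
z\preceq_3y'\preceq_3y.
\end{equation}
Hence $y'$ has exactly one identifier, which is that of both $y$ and~$z$.

Fix $j$ and $b$. Applying Lemma~\ref{lem:match}(b) twice at level $4$ gives $x'\sim_4x_j$ and $y'$ such that $r(a^\J,x')=r(x',y')=4$, and $Q_{b'}(y')=4$ iff $b'=b$. Since $x'$ has the identifier $X_j$, \eqref{eq:sandwich} for the first edge gives $x'\sim_3x_j$. For the second edge, it shows that $y'$ has a unique identifier $Y_p$, where $p\in T_j$. Thus $y'$ determines both $p$ and $b$, and for each $b$ the indices $p$ so obtained meet every~$T_j$. Hence $\J$ has at least $N\tau$ elements.

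The minimum size therefore determines $\tau$ within a factor of~$2$. Approximating $\tau$ is the set cover problem in its dual form, and is NP-hard within every constant factor~\cite{BGLR93}.
\end{proof}

\section{Related work}\label{sec:related}

Quotient constructions for fuzzy interpretations were studied in~\cite{NN19} using fuzzy bisimulations under the G\"odel semantics, and in~\cite{Nguyen24} using crisp bisimulations for logics with the Baaz projection. The closest work is~\cite{Nguyen25}, from which we take the problem and the idea of selecting representatives from nested classes. The algorithm of~\cite{Nguyen26} preserves local assertions over linear complete residuated lattices whose multiplication is right-continuous and satisfies $u\otimes v<u$ for $u>0$ and $v<1$. It takes the greatest fuzzy auto-bisimulation as part of its input. Among finite BL-chains, the condition of~\cite{Nguyen26} holds only for the \L ukasiewicz chains. Corollary~\ref{cor:tnorm}(c) covers the G\"odel and \L ukasiewicz chains together with all their ordinal sums. The algorithms of~\cite{Nguyen25,Nguyen26} also apply to infinite chains and have low explicit time bounds, which we do not claim for ours.

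Keeping only maximal successors is the elimination of ``little brothers'' in the simulation-based minimization of Bustan and Grumberg~\cite{BG03}. The proof of Lemma~\ref{lem:match}(a) is the usual Hennessy--Milner argument~\cite{HM85}. Recording only pairs of values in Algorithm~\ref{alg:pre} is suggested by the Baker--Pixley theorem~\cite{BP75}. Logical indiscernibility in many-valued settings has been studied for the Zadeh semantics~\cite{Nguyen19}, for chain-based modal logics~\cite{MM18} and for latticed simulations~\cite{KL07}.

Halamish and Kupferman~\cite{HK15} showed that minimizing deterministic lattice automata is NP-complete in general and polynomial for fully ordered lattices. There, hardness needs incomparable truth values. Here, the values always form a chain, and hardness comes from the connectives. Classifying a problem over all sets of connectives goes back to Lewis~\cite{Lewis79}, and was done for two-valued modal satisfiability in~\cite{HSS10}. We know of no earlier classification of this kind for the minimization of fuzzy interpretations.

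\section{Discussion and conclusions}\label{sec:conc}

We have classified the complexity of minimization, at idempotent thresholds, for every extension by finitely many connectives of the positive existential FDL with truth constants over a finite BL-chain. Only two patterns cause hardness: levels that do not see each other, as in (O1), and a dependency that has one direction and one sign, as in (O2). In their absence, the lower bound given by disjoint demanded classes is attained. The residuum excludes both patterns. This explains why the G\"odel logic of~\cite{Nguyen25} is tractable, although the Zadeh logic, with the same conjunction and the same existential restriction, is not.

Several cases remain outside the classification. We treat inverse roles only under the assumption of Remark~\ref{rem:inverse}, and universal restrictions only where they are definable. Finite t-norms that are not smooth and thresholds that are not idempotent are not covered. Over $[0,1]$ we have proved only the hardness results of Theorem~\ref{thm:real}. It would also be interesting to know which of the NP-complete cases admit a constant-factor approximation.

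\end{document}
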